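# Extremes and Recurrences of the Random Matrix Spectral Form Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

The low moments of the spectral form factor of a $D\times D$ random matrix are Gaussian up to small corrections. We show that these corrections decide how high the form factor of a single sample rises and when it revives. Consider a random Hamiltonian of bounded norm, in any of the three Dyson classes, whose log-density has Hessian bounded below by $-\mathrm{const}\cdot D$. An arbitrary bounded Hamiltonian perturbed by a Gaussian random matrix is an example. For fixed $0<x<1$, we prove that the first time after the initial decay at which $|\mathrm{tr}\,e^{iHt}|$ returns to $xD$ is asymptotically exponentially distributed. We compute its rate, including the prefactor. The exponent resums all plateau cumulants, and the Gaussian approximation is wrong by an exponentially large factor. We also find the limit law of the maximum over $[D^8,T]$, for $T$ superpolynomial and at most exponential in $D$. For the circular unitary ensemble, we find the law of the maximum of the form factor, relative to its mean, over $[1,T]$ for every diverging $T\le e^{O(D)}$. There the Gaussian prediction holds exactly when $\log T=o(\sqrt D)$.

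## I. Introduction

For a quantum system with levels $\lambda_1,\dots,\lambda_D$, the spectral form factor is

$$\mathrm{SFF}(t)=|u_t|^2,\qquad u_t=\sum_j e^{i\lambda_jt}.\tag{1}$$

Up to a factor $D^2$, it is the return probability of a state spread evenly over the spectrum. In a chaotic system it drops from $D^2$, climbs a ramp until the Heisenberg time of order $D$, and then fluctuates around a plateau of height $D$. Being almost periodic, it must eventually come back close to $D^2$ [1]. Such Poincaré recurrences are a standard theme in the study of equilibration and of black hole spectra [2].

Altland, Divi, Micklitz, Pappalardi and Rezaei [3], following Ref. [4], analyzed the statistics of the SFF at a fixed time. For the circular unitary ensemble (CUE), with $z(t)=\min(t/D,1)$,

$$\overline{\mathrm{SFF}^2}=2D^2z(t)^2+D\,\mathrm{Conn}_2(t),\qquad \mathrm{Conn}_2(t)=z(2t)-2z(t).$$

They ask about the full distribution, about other symmetry classes, and about the universality and observable effects of the non-Gaussian terms. Resolving $\mathrm{Conn}_2$ in an average takes more than $D^2$ samples. We show that, together with its higher analogues, it has an exponentially large effect on the recurrence time of one sample.

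Three obstacles separate fixed-time moments from the first recurrence.

1. A revival lies far in the tail of the distribution, where cumulants of all orders contribute.
2. Level repulsion makes the spectrum nearly equidistant, and an equidistant spectrum revives at the Heisenberg time. Early revivals must be excluded.
3. Exponentially many times share the same $D$ random levels. The phases at times $t$ and $t'$, for example, determine those at $t+t'$.

Most earlier work concerns the mean frequency of revivals over an infinite time interval. For rationally independent levels, this is governed by Kac's crossing formula [5]. See Refs. [6,7] for estimates and Ref. [8] for a Gaussian evaluation. Our rate below is the large-$D$ evaluation of such a formula. An infinite-time average, however, does not determine when the first revival occurs. Reference [9] bounds first recurrence times and shows that random Hamiltonians attain the scaling of the bound. In fixed dimension, hitting times of small targets by linear flows have non-exponential limit laws [10]. For Wigner matrices, Ref. [11] obtains the mean and variance of the SFF up to a fractional power of $D$. We are not aware of an earlier limit law for the first revival, or for the running maximum, of a random matrix SFF.

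The paper is organized by technique. Section II excludes early revivals by estimates on the eigenvalue gas. Section III treats late times through random phases. Section IV uses determinantal structure to cover the ramp.

### A. Summary of results

Let $H$ be real symmetric, complex Hermitian or quaternion self-dual ($\beta=1,2,4$), with Kramers doublets counted once. All limits are $D\to\infty$. We make two assumptions.

**(A)** $H$ has a positive density $P$, and $\log P(H)+\frac12KD\,\mathrm{tr}H^2$ is convex, where $1\le K=K_D=o(D)$.

**(B)** For a constant $R\ge1$, with probability tending to one,

$$\|H\|\le R,\qquad \#\{(i,j):|\lambda_i-\lambda_j|\le 1/K\}\le RD^2/K.$$

For bounded $K$, (B) is just a bound on the norm. Assumption (A) holds for the Gaussian ensembles. It also holds whenever the independent real components of $\sqrt D H$ have densities $e^{-V}$ with $V''\le K$. It survives the addition of any independent matrix, because mixtures of log-convex functions are log-convex. Thus $H_0+gG$ is covered, for any bounded $H_0$, a standard Gaussian ensemble $G$, and fixed $g>0$. Neither independence of the entries nor invariance is assumed.

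Let $I_m$ denote the modified Bessel functions. For $0<x<1$, define $b=b(x)$ by $I_1(b)/I_0(b)=x$, and put

$$\mathcal I(x)=bx-\log I_0(b)=x^2+\tfrac14x^4+\tfrac5{36}x^6+\cdots,\qquad v=1-\frac xb-x^2 .$$

With $\sigma^2=D^{-1}\mathrm{tr}H^2-(D^{-1}\mathrm{tr}H)^2$, the rates for continuous and discrete time are

$$\nu(x)=\sigma x\sqrt{\frac{D}{2\pi v}}\;e^{-D\mathcal I(x)},\qquad \nu_0(x)=\sqrt{\frac{x}{bv}}\;e^{-D\mathcal I(x)}.\tag{2}$$

**Theorem 1 (recurrences).** Assume (A) and (B), and fix $0<x<1$. There is a constant $C_0=C_0(x,R,\beta)$ such that

$$t_x=\inf\{t\ge C_0K:\ |u_t|\ge xD\}$$

satisfies

$$\mathbb P\big(\nu(x)\,t_x>s\big)\to e^{-s}\qquad(s>0).$$

Moreover:

- Revivals are Poissonian. If $B\subset(0,\infty)$ is a finite union of compact intervals, the probability that $|u_t|<xD$ for all $t\in B/\nu(x)$ tends to $e^{-|B|}$.
- The first revival repeats the initial decay. For fixed $S$, $\;D^{-1}\sup_{|s|\le S}\big||u_{t_x+s}|-x|u_s|\big|\to0$ in probability.

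For bounded $K$, only a bounded initial interval is omitted from the definition of $t_x$.

**Theorem 2 (maximum on the plateau).** Assume (A) and (B). Let $\log T/\log D\to\infty$ and $\log T=O(D)$, and set $X_T=\max_{D^8\le t\le T}|u_t|/D$. Then $T\nu(X_T)$ converges in law to a standard exponential variable. For the Gaussian unitary ensemble (GUE), the interval may start at $\sqrt D$.

**Theorem 3 (CUE, from the ramp to recurrence).** Let $u_t=\mathrm{tr}\,U^t$, with $U$ Haar distributed on $\mathrm U(D)$. Let $T\to\infty$ with $\log T=O(D)$, and define $X_T\ge0$ by

$$DX_T^2=\max_{t=1,\dots,T}\ \mathrm{SFF}(t)\big/\,\overline{\mathrm{SFF}(t)} .$$

Then $X_T<1$ with probability tending to one, and $T\nu_0(X_T)$ converges in law to a standard exponential variable.

The function $\log I_0$ generates the plateau cumulants. In particular, the term $x^4/4$ in $\mathcal I$ comes from the plateau value $\mathrm{Conn}_2=-1$. For $\log T=o(D^{2/3})$, Theorem 3 reads

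$$\max_{t\le T}\frac{\mathrm{SFF}(t)}{\overline{\mathrm{SFF}(t)}}-\log T+\frac{(\log T)^2}{4D}\ \Longrightarrow\ \text{Gumbel}.$$

The correction of Ref. [3] therefore shifts the maximum once $\log T$ is of order $\sqrt D$. At exponential times all orders matter. Since $\mathcal I(x)>x^2$, the Gaussian estimate $e^{Dx^2}$ for the recurrence time is exponentially too small.

Below, $C,c>0$ may depend on fixed parameters but not on $D$, and $\xi$ is a standard Gaussian vector in $\mathbb R^D$.

## II. Log-gas estimates

Call a sequence of vectors $a\in[-R,R]^D$ *aperiodic* if, for every $s_0>0$,

$$\limsup_{D\to\infty}\ \sup_{s_0\le t\le D^9}\ \frac1D\Big|\sum_je^{ita_j}\Big|<1.\tag{3}$$

**Proposition 4.** Assume (A) and (B), and fix $x>0$. For a suitable $C_0$, with probability tending to one, $|u_t|<xD$ for all $t\in[C_0K,D^9]$. There are also sets $\mathcal A_D$ of spectra, of probability tending to one, such that every sequence chosen from them is aperiodic.

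By Weyl's integration formula, the unordered eigenvalues have density

$$q(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|^\beta\,e^{\Psi(\lambda)},\qquad e^{\Psi(\lambda)}\propto\int P(O\,\mathrm{diag}(\lambda)\,O^*)\,dO,$$

where $dO$ is Haar measure on the relevant compact group. By (A) and Hölder's inequality, $\Psi+\frac12KD|\lambda|^2$ is convex. It is also symmetric. Hence every centered random vector $\zeta$ satisfies

$$\mathbb E\,\Psi(\lambda+\zeta)\ge\Psi(\lambda)-\tfrac12KD\,\mathbb E|\zeta|^2.\tag{4}$$

Let $\mathcal G$ be the set of spectra that obey the bounds in (B) and $q(\lambda)\ge(4R)^{-D}$. The last condition removes probability at most $2^{-D}$, so $\mathbb P(\mathcal G)\to1$.

### A. Before the Heisenberg time

A large value of $u_t$ signals a modulation of the level density. Smoothing out that modulation gains logarithmic energy, while Eq. (4) limits the cost.

Let $\varphi_\eta$ be the centered Gaussian density of variance $\eta^2$. Put $\rho_\eta=D^{-1}\sum_j\varphi_\eta(\cdot-\lambda_j)$ and

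$$Y(\eta)=\int\rho_\eta^2=\frac1{D^2}\sum_{i,j}\varphi_{\sqrt2\eta}(\lambda_i-\lambda_j)=\frac1{\pi D^2}\int_0^\infty|u_t|^2e^{-\eta^2t^2}dt.\tag{5}$$

This is a decreasing function of $\eta$.

**Lemma 5.** On $\mathcal G$ we have $Y(1/D)\le C$ and, for $1/D\le\eta\le1/K$,

$$Y(\eta/2)-Y(\eta)\le C\Big(K\eta+\frac{\log(2D\eta)}{D\eta}\Big).$$

*Proof.* Fix $\lambda\in\mathcal G$. Let $f$ be the density of a uniformly random permutation of the coordinates of $\lambda+\eta\xi$. Its marginals equal $\rho_\eta$, and

$$f(z)\le\frac{D^D}{D!}\prod_i\rho_\eta(z_i)\le e^D\prod_i\rho_\eta(z_i).$$

Symmetry of $q$ and positivity of relative entropy give

$$\mathbb E\log q(\lambda+\eta\xi)=\int f\log q\le\int f\log f\le D+DY(\eta).\tag{6}$$

Let $Z$ be a standard Gaussian. By Frullani's integral,

$$\mathbb E\log|r+\sqrt2\eta Z|-\tfrac12\log(r^2+D^{-2})=\int_0^\infty k(t)\cos(tr)\,dt,\qquad k(t)=\frac{e^{-t/D}-e^{-\eta^2t^2}}t .$$

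Using $\log|r|\le\frac12\log(r^2+D^{-2})$ and Eq. (4), we bound the left side of Eq. (6) below by

$$\log q(\lambda)-\tfrac12KD^2\eta^2+\frac\beta2\int_0^\infty k(t)\,(|u_t|^2-D)\,dt .$$

Setting $r=0$ above gives $\int k=\log(D\eta)+O(1)$. Since $\eta\ge1/D$,

$$k(t)\ge\frac{e^{-\eta t}(1-e^{-\eta^2t^2})}{t}-\frac{e^{-\eta^2t^2}}D\ge c\eta\big(e^{-\eta^2t^2/4}-e^{-\eta^2t^2}\big)-\frac{e^{-\eta^2t^2}}D .$$

With $\log q(\lambda)\ge-CD$ and Eq. (5), we obtain

$$Y(\eta/2)-Y(\eta)\le C\Big(K\eta+\frac{\log(2D\eta)+Y(\eta)}{D\eta}\Big).\tag{7}$$

Dividing the line into cells of length $1/K$ and using (B) gives $Y(1/K)\le C$. Iterate Eq. (7) over $\eta=2^{-m}/K\ge1/D$. The sums of $K\eta$ and of $\log(2D\eta)/(D\eta)$ over these scales are bounded. The discrete Gronwall inequality therefore gives $Y(1/D)\le C$. Inserting this in Eq. (7) finishes the proof. ∎

One consequence is that, on $\mathcal G$,

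$$\#\{(i,j):|\lambda_i-\lambda_j|\le r\}\le CrD^2\qquad(r\ge1/D).\tag{8}$$

Next, $u_t$ is $RD$-Lipschitz in $t$ on $\mathcal G$. If $|u_t|\ge xD$ with $K\le t\le D$, then $|u|\ge xD/2$ on $[t,t+x/(2R)]$. Equation (5) then gives $Y(\eta/2)-Y(\eta)\ge cx^3$ at $\eta=1/t$. By Lemma 5, there are constants $C_0$ and $\varepsilon\in(0,1)$ such that, on $\mathcal G$,

$$|u_t|<xD\qquad(C_0K\le t\le\varepsilon D).\tag{9}$$

### B. From the Heisenberg time on

At these times we use entropy. Distant blocks of levels can be shifted independently at little cost, which destroys their phase coherence. The logarithmic profile used below is borrowed from proofs of the Mermin–Wagner theorem [12].

**Lemma 6.** Fix $x,\varepsilon\in(0,1)$. For large $D$, uniformly in $t\ge\varepsilon D$,

$$\mathbb P\big(\mathcal G\cap\{|u_t|\ge xD\}\big)\le e^{-cD}.$$

*Proof.* It suffices to bound the probability of

$$\mathcal E=\mathcal G\cap\{\mathrm{Re}(e^{-i\phi}u_t)\ge xD/2\}$$

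for four values of $\phi$. Let $\ell=\pi/(\varepsilon D)$. A large constant $M$ will be chosen at the end, and until then $C,c$ do not depend on it.

Define $\chi(E)=1$ for $|E|\le\ell$, $\chi(E)=\log(M\ell/|E|)/\log M$ for $\ell\le|E|\le M\ell$, and $\chi(E)=0$ otherwise. Take centers $c_m=w+2M\ell m$, with $w$ uniform on $[0,2M\ell]$, and independent fair signs $\omega_m$. In this proof $\mathbb E$ averages over $w$ and the signs. Put

$$\psi(E)=\frac\pi{2t}\sum_{m\in\mathbb Z}\omega_m\chi(E-c_m),\qquad \lambda_j^\psi=\lambda_j+\psi(\lambda_j).$$

We have $|\psi|\le\ell/2$ and $|\psi'|\le1/2$. Thus $\lambda\mapsto\lambda^\psi$ is a bi-Lipschitz bijection.

For $\alpha>0$ define

$$B_m(\lambda)=\sum_{j:\,|\lambda_j-c_m|\le\ell/2}e^{i(t\lambda_j-\phi)},\qquad F=\exp\sum_m\Big(\alpha\omega_m\,\mathrm{Im}B_m-\frac{\alpha^2}2|B_m|^2\Big).$$

Averaging over the signs gives $\mathbb EF(\lambda)\le1$ for each $\lambda$. A change of variables and Jensen's inequality yield

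$$1\ge\mathbb E\int Fq\ge\int_{\mathcal E}q(\lambda)\,e^{\mathbb E\log F(\lambda^\psi)+\mathbb EL(\lambda)}d\lambda,\qquad e^{L(\lambda)}=\frac{q(\lambda^\psi)}{q(\lambda)}\prod_j(1+\psi'(\lambda_j)).\tag{10}$$

*The gain.* A level contributes to $B_m(\lambda^\psi)$ exactly when $|\lambda_j+\omega_m\pi/(2t)-c_m|\le\ell/2$. Its phase factor is then multiplied by $i\omega_m$. Consequently

$$\mathbb E\sum_m\omega_m\,\mathrm{Im}B_m(\lambda^\psi)=\frac{\mathrm{Re}(e^{-i\phi}u_t)}{2M}.$$

All contributing levels lie within $\ell$ of $c_m$. Equation (8) therefore gives $\mathbb E\sum_m|B_m(\lambda^\psi)|^2\le C\ell D^2/M$. Choose $\alpha$ to be a small multiple of $x/(\ell D)$. Then, on $\mathcal E$,

$$\mathbb E\log F(\lambda^\psi)\ge\frac{cx^2}{M\ell}.$$

*The cost.* Apply $\log(1+z)\ge z-z^2$, valid for $|z|\le1/2$, to the Vandermonde and Jacobian factors in $L$. The linear terms average to zero. With Eq. (4),

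$$\mathbb EL\ge-\frac{C}{t^2M\ell}\sum_{i,j}g(\lambda_i-\lambda_j)-\frac{CKD^2}{t^2},\qquad g(r)=\int\frac{(\chi(E+r)-\chi(E))^2}{r^2}\,dE,$$

where $g(0)=\int\chi'^2$. We have

$$g(r)\le\frac{C}{\log^2M}\min\Big(\frac1\ell,\frac1{|r|},\frac{M\ell}{r^2}\Big).$$

The first bound comes from $\int\chi'^2$ and the third from $\int\chi^2$. The second holds because $\chi$ is a $(1/\log M)$-Lipschitz function of $\log|E|$. Summing over dyadic distances with Eq. (8) gives $\sum_{i,j}g(\lambda_i-\lambda_j)\le CD^2/\log M$.

The exponent in Eq. (10) is thus at least

$$\frac1{M\ell}\Big(cx^2-\frac{C}{\varepsilon^2\log M}\Big)-\frac{CK}{\varepsilon^2}.$$

For large fixed $M$, this exceeds a positive multiple of $D$, because $K=o(D)$. ∎

*Proof of Proposition 4.* Apply Lemma 6 at level $x/2$ on a grid of mesh $x/(2R)$ in $[\varepsilon D,D^9]$. A union bound and Eq. (9) prove the first claim.

Let $\mathcal A_D$ be the part of $\mathcal G$ on which that claim holds with $x=1/2$. It remains to check Eq. (3) for $s_0\le t\le C_0K$. The set $\{|E|\le R+1:\cos(tE-\phi)\ge1-\kappa\}$ has length at most $C(s_0)\sqrt\kappa$. Since $\int\rho_{1/D}^2\le C$, its $\rho_{1/D}$-mass is at most $1/4$ for small fixed $\kappa$. The mass outside $[-R-1,R+1]$ tends to zero. Hence

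$$e^{-t^2/(2D^2)}|u_t|/D\le1-\kappa/2 .$$

As $t=o(D)$, Eq. (3) follows. ∎

### C. Stability under small noise

**Lemma 7.** Assume (A) and (B), and let $\delta=D^{-7}$. The total variation distance between the laws of $\lambda$ and $\lambda+\delta\xi$, with $\xi$ independent of $\lambda$, tends to zero.

*Proof.* Order the levels, fix $j<D$, and let $e_i=\mathbf 1_{i>j}-(D-j)/D$. For $r\ge0$, the vector $\lambda+re$ majorizes $\lambda$. The symmetric convex function $\Psi+\frac12KD|\lambda|^2$ therefore does not decrease under this shift. Neither does the Vandermonde product. It follows that $q(\lambda+re)\ge cq(\lambda)$ for $r\le D^{-3}$ and $\lambda\in[-R,R]^D$.

Consider the event that $\lambda\in[-R,R]^D$ and $\lambda_{j+1}-\lambda_j<D^{-5}$. Its translates by $kD^{-5}e$, $0\le k<D^2$, are disjoint. So it has probability at most $CD^{-2}$. With probability tending to one, all gaps are thus at least $D^{-5}$.

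For such $\lambda$, use Jensen's inequality, Eq. (4), and $\mathbb E\log|1+rZ|\ge-Cr^2$:

$$\mathbb E\,q(\lambda+\delta\xi)\ge q(\lambda)\exp(-KD^2\delta^2-CD^{12}\delta^2)=(1-o(1))\,q(\lambda).$$

The left side is the density of the perturbed spectrum at $\lambda$. ∎

## III. Random-phase calculations

By Lemma 7, we may replace the spectrum by $\lambda=a+\delta\xi$, where $a$ has the original law, and then condition on $a\in\mathcal A_D$. In this section $a$ is therefore an arbitrary deterministic aperiodic sequence, and $\sigma$ is its standard deviation.

Write $A(s)=\sum_je^{isa_j}$. From $|A(1)|/D\ge1-\sigma^2/2$ we get $\sigma\ge c$. We allow any $x=x_D$ with

$$Dx^2/\log D\to\infty,\qquad\limsup x<1,\tag{11}$$

and put $y=xD$. In this range $b\asymp x$, $v\asymp1$ and $\mathcal I\asymp x^2$. Also $\mathcal I'=b$. A quantity is called *negligible* if it is $O(D^{-k}e^{-D\mathcal I(x)})$ for every $k$.

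### A. The rate of revivals

For $\theta\in\mathbb T^D$, set $U_\theta(s)=\sum_je^{i(\theta_j+sa_j)}$. For uniform $\theta$ this is a stationary process, denoted by $U$.

**Lemma 8.** Let $\theta$ be uniform.

(i) $\mathbb P(|U(0)|\ge y)\sim\nu_0(x)$.

(ii) Fix $S,\kappa>0$. Outside an event of negligible probability, the following holds whenever $s_0\in[0,1]$ and $|U(s_0)|\ge y-1/b$. With $\phi=\arg U(s_0)$,

$$\big\|U(s_0+\cdot)-e^{i\phi}xA\big\|_{C^2[-S,S]}\le\kappa y,\qquad \Big|\frac1D\sum_j\sin^2(\theta_j+s_0a_j-\phi)-\frac xb\Big|\le\kappa .$$

(iii) For fixed $0<h\le1$, $\ \mathbb P(\max_{[0,h]}|U|\ge y)\sim h\,\nu(x)$.

*Proof.* (i) Let $\widetilde{\mathbb P}$ make the phases independent with density $e^{b\cos\theta}/(2\pi I_0(b))$. Then $(\cos\theta_j,\sin\theta_j)$ has mean $(x,0)$ and covariance $\mathrm{diag}(v,x/b)$.

For bounded $b$ these laws form a compact family, with characteristic functions uniformly $O(|\zeta|^{-1/2})$. The local central limit theorem for densities therefore applies uniformly. It gives the value $(1+o(1))/(2\pi D\sqrt{vx/b})$ for the tilted density of $U(0)$ at its mean. Undo the tilt and use rotation invariance. The density of $|U(0)|$ at $xD$ is then

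$$(1+o(1))\sqrt{xb/v}\;e^{-D\mathcal I(x)},\tag{12}$$

uniformly for $x$ bounded away from $1$.

Now $D\mathcal I(x+r/D)-D\mathcal I(x)$ lies between $br$ and $br+Cr^2/D$ in this range, and $b^2D\to\infty$. Integrating Eq. (12) over $r\ge0$ thus produces a factor $1/b$. For fixed $x_1\in(\limsup x,1)$, levels beyond $x_1D$ are negligible by Chernoff's bound. This proves (i).

(ii) For every event $\mathcal E$,

$$\mathbb P\big(\mathrm{Re}\,U(0)\ge y-2/b,\ \mathcal E\big)\le e^{2-D\mathcal I(x)}\,\widetilde{\mathbb P}(\mathcal E).$$

Under $\widetilde{\mathbb P}$ the mean of $U(s)$ is $xA(s)$. Apply Hoeffding's inequality to $U,U',U''$ on a grid of mesh $1/D$, and to the sum of squared sines. The two stated bounds, with $s_0=\phi=0$ and $\kappa/2$ in place of $\kappa$, fail with tilted probability at most $CDe^{-cx^2D}$.

Use stationarity and rotation invariance, and take a union bound over a grid of $(s_0,\phi)$ of mesh $c/D$. The first three derivatives of $U$ are $O(D)$, so the bounds extend off the grids. By Eq. (11) the total error is negligible.

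(iii) The second derivative of $|A|^2/D^2$ at zero is $-2\sigma^2$, and its third derivative is bounded. So it is uniformly concave on a fixed interval $|s|\le s_1$. For $s_1\le|s|\le1$ it stays below $1-c$ by aperiodicity.

Take $\kappa$ small in (ii). Outside a negligible event, $\{s\in[0,1]:|U(s)|\ge y'\}$ is then an interval or empty, for every $y'\ge y-1/b$. For $W=[y,y+\kappa/b]$ or $W=[y-\kappa/b,y]$, this gives

$$\int_W\mathbf 1\Big\{|U(0)|<y'\le\max_{[0,h]}|U|\Big\}dy'=\int_0^h\mathbf 1\{|U(s)|\in W\}\,(|U|'(s))_+\,ds .\tag{13}$$

Both sides are always $O(D)$, so their expectations differ negligibly. The right side has expectation $h\,\mathbb E[\mathbf 1\{|U(0)|\in W\}(|U|'(0))_+]$.

With $\phi=\arg U(0)$,

$$|U|'(0)=-\sum_ja_j\sin(\theta_j-\phi),\qquad\sum_j\sin(\theta_j-\phi)=0 .$$

Given the unordered phases, this is a centered linear permutation statistic with bounded coefficients. By (ii), its variance is $D\sigma^2(x/b+O(\kappa))$ apart from a negligible event. The combinatorial central limit theorem [13] applies, and the variance bound gives uniform integrability. The conditional mean of the positive part is therefore

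$$(1+O(\kappa)+o(1))\,\sigma\sqrt{Dx/(2\pi b)} .$$

Multiplying by Eq. (12) gives $\nu(x)$ to the same accuracy. Furthermore $\mathbb P(|U(0)|\ge y')=o(\nu(x))$ on $W$, by (i). Equation (13) thus shows that the average of $\mathbb P(\max_{[0,h]}|U|\ge y')$ over either window is $(1+O(\kappa)+o(1))h\nu(x)$. Use monotonicity in $y'$ and let $\kappa\to0$. ∎

Changing $y$ by $o(1)$ does not affect these asymptotics.

### B. Poisson statistics

We classify tuples of times by the integer relations between them. This follows the idea of the moment method for random lattices in high dimension [14].

**Proposition 9.** Let $J=[0,h]$ with fixed $0<h<1$, or let $J=\{0\}$. Let $p$ be the probability that $\max_J|U_\theta|\ge y$ for uniform $\theta$. Let $\mathcal N$ be a set of integers $n\ge D^8$ with $|\mathcal N|p\to\mu\in(0,\infty)$. For $\lambda=a+\delta\xi$, the number of events

$$E_n=\Big\{\max_{s\in J}|U_{n\lambda}(s)|\ge y\Big\},\qquad n\in\mathcal N,$$

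that occur converges to a Poisson variable of mean $\mu$. For $J=\{0\}$, Eq. (3) is needed only at integer times.

*Proof.* We show that the $k$th factorial moment tends to $\mu^k$. By Lemma 8, $|\mathcal N|$ is superpolynomial in $D$ and at most $Ce^{D\mathcal I(x)}$. We will use

$$|\mathbb Ee^{it\lambda_j}|=e^{-\delta^2t^2/2}\le e^{-D^2/8}\qquad(|t|\ge D^8/2).\tag{14}$$

Call $\mathbf n=(n_1,\dots,n_r)$ *free* if $|\mathbf m\cdot\mathbf n|\ge D^8$ for all $\mathbf m\in\mathbb Z^r$ with $0<|\mathbf m|_\infty\le D^3$. Every single time in $\mathcal N$ is free.

*Free tuples.* Add to each phase $n_i\lambda_j$ an independent variable $D^{-2}\zeta_{ij}$, where $\zeta_{ij}$ has a fixed smooth density supported in $[-1,1]$. For each $j$, consider the resulting law on $\mathbb T^k$. Its nonconstant Fourier coefficients with $|\mathbf m|_\infty\le D^3$ are controlled by Eq. (14). The remaining ones sum to $O(D^{-2})$ by smoothness. Its density is therefore $1+O(D^{-2})$ relative to Haar measure.

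By independence in $j$, the joint density on $\mathbb T^{kD}$ is $1+O(1/D)$ everywhere. The added variables change each $U_{n_i\lambda}$ by at most $1/D$. Hence

$$\mathbb P(E_{n_1}\cap\dots\cap E_{n_k})\sim p^k,$$

uniformly over free tuples. At most $D^C|\mathcal N|^{k-1}$ tuples are not free, so the free ones contribute $\mu^k+o(1)$.

*Other tuples.* In a nonfree tuple of distinct times, choose a maximal free subfamily, of size $1\le r<k$. Each remaining time satisfies a relation with this subfamily and has at most $D^C$ possible values. There are thus at most $D^C|\mathcal N|^r$ such tuples. In view of Eq. (11), it suffices to prove

$$\mathbb P(E_{n_1}\cap\dots\cap E_{n_r}\cap E_n)\le D^Ce^{-rD\mathcal I(x)-cx^2D}\tag{15}$$

for free $\mathbf n=(n_1,\dots,n_r)$ and any further time $n\in\mathcal N$.

Discretize $J$ and the circle with mesh $c/D$. At the cost of a factor $D^C$, we may fix $s_i,s\in J$ and phases $\phi_i,\phi$, and consider the event

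$$\sum_j\cos\vartheta_{ij}\ge y-1\quad(i\le r),\qquad\sum_j\cos(n\lambda_j+sa_j-\phi)\ge y-1,$$

where $\vartheta_{ij}=n_i\lambda_j+s_ia_j-\phi_i$. Tilt the law of $\lambda_j$ by

$$w_j=\prod_{i\le r}\frac{e^{b\cos\vartheta_{ij}}}{I_0(b)}=\sum_{\mathbf m\in\mathbb Z^r}x_{\mathbf m}\,e^{-i\sum_im_i\vartheta_{ij}},\qquad x_{\mathbf m}=\prod_i\frac{I_{m_i}(b)}{I_0(b)} .$$

The coefficients have bounded sum and factorial decay. Freeness and Eq. (14) give $\mathbb Ew_j=1+O(e^{-D})$. Our event therefore has probability at most $Ce^{-rD\mathcal I(x)}$ times the tilted probability of its last inequality.

The levels remain independent under the tilt. By Hoeffding's inequality, Eq. (15) follows once the tilted mean of $\sum_je^{i(n\lambda_j+sa_j)}$ is shown to have modulus at most $(1-c)y$.

Up to $o(1)$, only terms with $|\mathbf m|_\infty\le D^3/2$ and $|n-\mathbf m\cdot\mathbf n|<D^8/2$ contribute to this mean. By freeness there is at most one such $\mathbf m$. If there is none, we are done. The vector $\mathbf m$ cannot be zero or minus a coordinate vector, because all times are at least $D^8$. Two cases remain.

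- If $\sum_i|m_i|\ge2$, then $x_{\mathbf m}\le x^2$. This uses the monotonicity of $I_m$ in $|m|$ and Turán's inequality $I_0I_2\le I_1^2$. The mean has modulus at most $xy+o(1)$.
- If $\mathbf m$ is the $i$th coordinate vector, the mean has modulus at most $x|A(n-n_i+s-s_i)|+o(1)$. Since $n\ne n_i$, the argument of $A$ has absolute value in $[1-h,D^8]$. For $J=\{0\}$ it is a nonzero integer. Aperiodicity gives the bound.

This proves Eq. (15). ∎

### C. The first revival and the maximum

With probability tending to one, $\delta\sum_j|\xi_j|\le D^{-5}$. Then $u_{n+s}=U_{n\lambda}(s)+o(1)$, uniformly in $n$ and bounded $s$. The standard deviations of $\lambda$ and $a$ also have ratio tending to one.

Let $B\subset[0,\infty)$ be a finite union of compact intervals. Apply Proposition 9 to the integers $n\ge D^8$ with $[n,n+1]\subset B/\nu(x)$. The probability of no exceedance in the intervals $[n,n+h]$ tends to $e^{-h|B|}$.

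For $n\ge D^8$, the wrapped Gaussian $n\lambda$ has density $1+o(1)$ on $\mathbb T^D$, uniformly. By Lemma 8(iii), the omitted intervals $[n+h,n+1]$ contain an exceedance with probability at most $(1-h)|B|+o(1)$. The finitely many boundary intervals contribute $o(1)$. Letting $h\to1$ gives

$$\mathbb P\big(|u_t|<xD\ \text{ for all }t\ge D^8\text{ with }\nu(x)t\in B\big)\to e^{-|B|}.\tag{16}$$

This holds for every sequence $a\in\mathcal A_D$ and every $x$ obeying Eq. (11). We may therefore average over $a$, allowing $x$ to depend on $a$, and return to the original ensemble by Lemma 7.

*Proof of Theorem 1.* Equation (16) and Proposition 4 give the exponential law and the Poisson statement. For the last claim, apply Lemma 8(ii) to $\theta=n\lambda$. A union bound over $D^8\le n\le C/\nu(x)$ shows that, with probability tending to one, none of these points lies in the exceptional set. Since $\nu(x)t_x$ is tight and $\kappa$ is arbitrary, the claim follows. ∎

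*Proof of Theorem 2, apart from the GUE statement.* Fix $x_1<1$ with $\mathcal I(x_1)>\limsup D^{-1}\log T$. For large $D$, the function $\nu$ decreases on $[D^{-1/2},x_1]$. For each $s>0$, the equation $T\nu(x)=s$ has a solution $x_s$ there. It satisfies $D\mathcal I(x_s)=\log T+O(\log D)$, and hence Eq. (11). Equation (16) with $B=[0,s]$ gives $\mathbb P(X_T<x_s)\to e^{-s}$ for every $s$, which is the assertion. ∎

## IV. Determinantal calculations

### A. A bound on the generating function

The CUE and GUE spectra are determinantal processes, each associated with an orthogonal projection $\Pi$ of rank $D$. The next estimate is essentially due to Breuer and Duits [15].

**Lemma 10.** For complex $f$ with $\|f\|_\infty\le1/2$, the function $\log\mathbb Ee^{\sum_jf(\lambda_j)}$ is analytic in $f$, and

$$\Big|\log\mathbb Ee^{\sum_jf(\lambda_j)}-\mathbb E\sum_jf(\lambda_j)\Big|\le C\,\|[\Pi,f]\|_{\rm HS}^2 .$$

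*Proof.* Let $g=e^f-1$, so that $\|g\|_\infty<2/3$. The generating function is $\det(1+\Pi g\Pi)$. The difference to be bounded equals

$$\sum_{n\ge2}\frac{(-1)^{n-1}}n\big[\mathrm{tr}(\Pi g\Pi)^n-\mathrm{tr}\,\Pi g^n\Pi\big].$$

Insert $\Pi+\Pi^\perp$ between the factors of $g^n$, and group terms by the first and last occurrence of $\Pi^\perp$. The bracket is then at most $n^2\|g\|_\infty^{n-2}\|[\Pi,g]\|^2_{\rm HS}$ in modulus. Finally, $|g(r)-g(r')|\le C|f(r)-f(r')|$ bounds the commutator of $g$ by that of $f$. ∎

For the CUE, put $m_t=\min(|t|,D)$, which is the mean form factor. Then $\|[\Pi,f]\|_{\rm HS}^2=2\sum_tm_t|\hat f_t|^2$. For the GUE, put $m_t=D$ and use $\|[\Pi,f]\|^2_{\rm HS}\le4D\|f\|_\infty^2$. In both cases Chernoff's bound gives

$$\mathbb P\big(|u_t-\mathbb Eu_t|\ge r\sqrt{m_t}\big)\le4\exp\big(-c\min(r^2,r\sqrt{m_t})\big).\tag{17}$$

### B. Gaussian unitary ensemble

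Take $P(H)\propto e^{-D\,\mathrm{tr}H^2/2}$. In the variable $\sqrt D\lambda$, the one-point function has derivative $-\sqrt D\,h_Dh_{D-1}$, where the $h_n$ are orthonormal Hermite functions. Integration by parts gives $|\mathbb Eu_t|\le D/t$.

Apply Eq. (17) on a grid of mesh $1/D$ in $[\sqrt D,D^8]$. With probability tending to one, $|u_t|\le C\sqrt{D\log D}$ on this whole interval. This is $o(x_sD)$, which completes the proof of Theorem 2. ∎

### C. Circular unitary ensemble

*Proof of Theorem 3.* Put $\Lambda=\log T$. Passing to subsequences, we distinguish two ranges.

*The range $\Lambda\ge D^{1/20}$.* Define $x_s$ by $T\nu_0(x_s)=s$, so that $Dx_s^2\asymp\Lambda$. By Eq. (17), with probability tending to one no time $t\le D^8$ has $|u_t|^2\ge Dx_s^2m_t$. The same bound gives $|u_t|\le D/2$ for all integers $1\le t\le D^9$, which is aperiodicity at integer times.

The two-point function is at most $(D/2\pi)^2$. So all eigenphase gaps exceed $D^{-3}$ with probability tending to one. Moving every phase by at most $\delta\sqrt D$ then changes the joint density by a factor $1+o(1)$. The conclusion of Lemma 7 therefore holds on the circle.

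Proposition 9 with $J=\{0\}$ and Lemma 8(i) now give $\mathbb P(X_T<x_s)\to e^{-s}$.

*The range $\Lambda\le D^{1/20}$.* Here $\nu_0(x)\sim e^{-Dx^2}$ for $Dx^2=\Lambda+O(1)$. We must show that $\max_t|u_t|^2/m_t-\Lambda$ converges to the Gumbel law. By Eq. (17), the times $t\le\Lambda^{20}$ can be discarded.

Fix $k$ and distinct times $t_1,\dots,t_k>\Lambda^{20}$. Regard $W=(u_{t_i}/\sqrt{m_{t_i}})_{i\le k}$ as a vector in $\mathbb R^{2k}$. By rotation invariance it is centered, with covariance one half of the identity. Lemma 10 bounds $\log\mathbb Ee^{z\cdot W}$ by $C|z|^2$ for complex $|z|\le c\Lambda^{10}$. Cauchy's estimate gives

$$\log\mathbb Ee^{z\cdot W}=\tfrac14\,z\cdot z+O(|z|^3\Lambda^{-10})\qquad(|z|\le2\Lambda^3).\tag{18}$$

In particular, $\mathbb P(|W|>C\sqrt\Lambda)=o(T^{-k})$ for large $C$.

Add to $W$ an independent Gaussian vector with variance $\Lambda^{-3}/2$ in each coordinate. Its norm exceeds $\Lambda^{-3/4}$ with probability $o(T^{-k})$. Outside these exceptional events, it changes each $|W_i|^2$ by $o(1)$. The density of the sum at $w$ is

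$$\frac1{(2\pi)^{2k}}\int\mathbb Ee^{z\cdot W}\,e^{\Lambda^{-3}z\cdot z/4-z\cdot w}\,d\zeta,\qquad z=2w+i\zeta .$$

Let $|w|=O(\sqrt\Lambda)$. For $|\zeta|\le\Lambda^3$ use Eq. (18). For larger $\zeta$, use $|\mathbb Ee^{z\cdot W}|\le\mathbb Ee^{2w\cdot W}$ and the decay of the Gaussian factor. The density is then $(1+o(1))\pi^{-k}e^{-|w|^2}$, uniformly. Hence, for fixed $r$ and uniformly in the times,

$$\mathbb P\big(|W_i|^2>\Lambda+r\ \text{ for all }i\le k\big)\sim(e^{-r}/T)^k .$$

By factorial moments, the number of exceedances converges to a Poisson variable of mean $e^{-r}$. This gives the Gumbel law. ∎

## V. Conclusion

Under assumptions (A) and (B), the first macroscopic revival of the spectral form factor follows an exponential law with the explicit rate in Eq. (2). The model enters only through the spectral width, and the symmetry class does not enter at all. For the CUE, a single formula describes the running maximum from the early ramp to exponential times. The non-Gaussian corrections become visible there at $\log T\asymp\sqrt D$, and their resummation fixes the recurrence exponent.

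Some cases remain outside these results. We have determined the maximum over polynomially long intervals only for the CUE. The method also needs a joint density for the levels. It does not cover matrices with discrete entries, or many-body Hamiltonians with few random couplings and no added matrix noise. Whether the unperturbed Sachdev–Ye–Kitaev model obeys Eq. (2) within a symmetry sector is a natural next question.
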